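# A Short Proof of Consistency for Function-On-Function Regression Through Separable Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hsing, Huang and Morimoto (2026) showed that least squares over a sieve of separable neural operators is consistent for a nonlinear regression operator when the curves are recorded on dense grids. We give a short, elementary proof for the same estimator under the same growth conditions on the network. The estimation error is controlled through the lower tail of the nonnegative loss, which requires only the inequality $e^{-y}\le 1-y+y^2/2$ for $y\ge0$. The approximation error is controlled by polygonal interpolation and dominated convergence. The proof also shows that fourth moments can replace Gaussianity, that continuity of the operator can replace its smoothness, and that the input grids need not be nested.

**Keywords:** function-on-function regression, separable neural operators, sieve estimation, predictive risk, consistency

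## 1. Introduction

Many regression problems in functional data analysis have a curve as the predictor and another curve as the response. A general model for such data is
$$
Y=G_0(X)+\varepsilon ,
$$
where the unknown operator $G_0$ may be nonlinear. Neural networks are natural candidates for estimating $G_0$. One would like to know that a network fitted to finitely many noisy, discretely recorded curves predicts well as the sample grows.

For vector predictors, the consistency of network sieves is classical; see White (1990), Lugosi and Zeger (1995) and Györfi et al. (2002). Rossi and Conan-Guez (2006) treated a functional predictor and a scalar response, letting first the sample size and then the dimension of a basis projection tend to infinity. For functional responses, Chen and Chen (1995) proved that separable networks approximate continuous operators on compact sets. Their theorem underlies the DeepONet of Lu et al. (2021), whose approximation and generalization errors were studied by Lanthaler et al. (2022).

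Our subject is Theorem 3.1 of Hsing, Huang and Morimoto (2026), hereafter HHM. It states that the predictive risk of a least-squares separable network tends to zero on a truncated input domain. Their proof, the only one we know of, is given in a supplement with three propositions and seven lemmas. It reconstructs the predictor by kriging, bounds the residual by Dudley's entropy integral and the Borell–TIS inequality, and applies the operator theorem of Chen and Chen. Following Schmidt-Hieber (2020), it then treats the noise by a Gaussian maximal inequality and the random design by a localized Bernstein argument with a second sample.

Two observations remove all of these tools.

1. A minimizer of the empirical loss is misled only by candidates whose empirical loss is too *small*. The loss is nonnegative, so its lower tail is sub-Gaussian as soon as it has a second moment. One Laplace transform bound therefore handles the noise and the design together.
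2. Polygonal interpolation does not increase the sup norm, and it converges for *every* continuous input. A comparison network built on it converges path by path, so no probability bound for the reconstruction error is needed.

The ingredients are known, and our contribution is to show that they suffice. The lower-tail bound can be found in Maurer (2003), and the step from Laplace transforms to expected maxima in Boucheron et al. (2013, Section 2.5). That empirical risk minimization needs only one-sided uniform convergence is a theme of Vapnik (1998, Chapter 3). Polygonal interpolation of sensor values appears in Lu et al. (2021). The split into estimation and approximation errors is the usual one for sieves. Our parameter count and quadrature bound are shortened forms of the corresponding steps in HHM, and both are proved here in full.

Section 2 describes the networks, and Section 3 gives the assumptions and the theorem. The proof is in the Supplement that follows, where labels carry the prefix S.

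## 2. Separable Neural Operators

Throughout, the activation $\sigma:\mathbb R\to\mathbb R$ is Lipschitz with constant $C_\sigma$. It is also a *Tauber–Wiener* (TW) function in the sense of Chen and Chen (1995). This means that the functions $y\mapsto\sigma(ay+\theta)$, $a,\theta\in\mathbb R$, span a dense subspace of $C(I)$ for every compact interval $I$.

**Definition 2.1.** A *unit* is a function of $(z,t)\in\mathbb R^d\times[0,1]$ of the form
$$
c\,\sigma(\xi^\top z+\theta)\,\sigma(\omega t+\zeta).
$$
Its *parameters* are the $d+4$ numbers $c,\xi_1,\dots,\xi_d,\theta,\omega,\zeta$.

The separable neural operators considered here are finite sums of units. The vector $z$ lists the values of the input curve at finitely many locations, and $t$ is the argument of the output curve.

## 3. Theoretical Results

Fix a truncation level $u\ge1$ and an output bound $M>0$. We write $\|\cdot\|_{\sup}$ and $\|\cdot\|_{\mathbb L^2}$ for the sup norm and the $\mathbb L^2$ norm on $[0,1]$. For an operator $G$ on $C[0,1]$, put
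$$
\|G\|_{u,\infty}=\sup_{\|x\|_{\sup}\le u}\|G(x)\|_{\sup}.
$$

### 3.1 Model assumptions and sampling design

**Assumption 3.1.** The predictor $X$ is a random element of $C[0,1]$. The operator $G_0:C[0,1]\to C[0,1]$ is continuous, with $\|G_0\|_{u,\infty}\le M$ and $\mathbb E\|G_0(X)\|_{\sup}^4<\infty$.

At sample size $n$ there are two nonrandom grids in $(0,1)$: an input grid $S_n$ with $J_n$ points, and an output grid $T_n=\{t_1<\dots<t_L\}$. Let $\rho_n$ and $\gamma_n$ be the largest gaps in $S_n\cup\{0,1\}$ and $T_n\cup\{0,1\}$, respectively. For $i=1,\dots,n$, the data are the values of $X_i$ on $S_n$ and
$$
Y_{i,\ell}=G_0(X_i)(t_\ell)+Z_{i,\ell},\qquad \ell=1,\dots,L .
$$

**Assumption 3.2.**

(i) For each $n$, the tuples $(X_i,Z_{i,1},\dots,Z_{i,L})$, $i\le n$, are independent, and each $X_i$ has the law of $X$.

(ii) $\mathbb E(Z_{i,\ell}\mid X_i)=0$ and $\sup_{n,i,\ell}\mathbb E Z_{i,\ell}^4<\infty$.

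(iii) $\rho_n\to0$ and $\gamma_n\to0$.

**Remark 1.** The hypotheses of HHM imply these assumptions for every $u\ge1$. Their hypotheses include Assumption 3.2(iii) and the following.

(a) The errors are $Z_{i,\ell}=\varepsilon_i(t_\ell)+e_{i,\ell}$. The pairs $(X_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is a centered Gaussian process with bounded covariance, independent of $X_i$. The $e_{i,\ell}$ are independent centered Gaussian variables with bounded variances, independent of the curves. This gives Assumption 3.2(i) and (ii).

(b) The process $X$ is centered Gaussian, with $\mathbb E|X(s)-X(t)|^2\le\lambda^2|s-t|^{2\beta}$ for some $\beta\in(0,1]$. Hence $\mathbb E|X(s)-X(t)|^k\le c_k|s-t|^{k\beta}$ for all $k\ge1$. By Kolmogorov's criterion (Revuz and Yor, 1999, Theorem I.2.1), such a bound with $k\beta>1$ yields a continuous version satisfying $\mathbb E\sup_{s,t}|X(s)-X(t)|^k<\infty$. HHM work with this version, and for it $\|X\|_{\sup}$ has moments of all orders.

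(c) The operator $G_0$ is Hölder continuous on bounded subsets of $C[0,1]$, and $\|G_0(x)\|_{\sup}\le C_0(1\vee\|x\|_{\sup}^\nu)$. The output bound is $M=Bu^\nu$ with $B\ge C_0$. Together with (b), this gives Assumption 3.1. (If $B=0$, the estimator and its target both vanish.)

HHM further assume that $G_0(0)=0$, that the output curves are absolutely continuous with a moment bound on the derivative, and that $S_n\subset S_{n+1}$. We do not use these conditions. Their condition $\log J_n=o(n)$ is implied by Assumption 3.3 below.

### 3.2 Neural-network assumptions

Let $V_n(x)=\mathbf 1(\max_{s\in S_n}|x(s)|\le u)$. The sieve $\mathcal G_{n,u}$ consists of the operators
$$
G(x)(t)=V_n(x)\sum_{k=1}^{p_n}\sum_{i=1}^{q_n}c_i^k\,\sigma\Big(\sum_{s\in S_n}\xi_{i,s}^k\,x(s)+\theta_i^k\Big)\,\sigma(\omega_kt+\zeta_k)
\tag{1}
$$
that meet three constraints:

- every parameter lies in $[-b_n,b_n]$;
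- for each $(i,k)$, at most $r_n$ of the weights $\xi^k_{i,s}$ are nonzero;
- $\|G\|_{u,\infty}\le M$.

Put $A_n=\sup\{|\sigma(y)|:|y|\le b_n(r_nu+1)\}$. The next assumption is Assumption 3.4 of HHM.

**Assumption 3.3.** We have $1\le b_n,p_n,q_n,r_n\uparrow\infty$, and
$$
p_nq_nb_n^2A_n\gamma_n\to0,\qquad
\frac{p_nq_nr_n\log(b_nJ_np_nq_nA_n)}{n}\to0 .
\tag{2}
$$

**Remark 2.** Let $G\in\mathcal G_{n,u}$ and suppose that $V_n(x)=1$.

(a) Every argument of $\sigma$ in (1) has modulus at most $b_n(r_nu+1)$. Each factor $\sigma(\cdot)$ is therefore bounded by $A_n$.

(b) Clipping $x$ at $\pm u$ leaves its values on $S_n$ unchanged, and so leaves $G(x)$ unchanged. Thus $\|G(x)\|_{\sup}\le M$. Since $G$ vanishes where $V_n$ does, this bound holds on all of $C[0,1]$.

### 3.3 Main results

Let $\tau_n(t)$ be the point of $T_n$ nearest to $t$, with ties broken to the left. Let $w_\ell$ be the length of $\{t\in[0,1]:\tau_n(t)=t_\ell\}$. These are the quadrature weights of HHM, and they sum to one. The estimator $\widehat G_{n,u}$ is any measurable minimizer over $\mathcal G_{n,u}$ of
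$$
\mathcal L_n(G)=\frac1n\sum_{i=1}^nV_n(X_i)\sum_{\ell=1}^Lw_\ell\{Y_{i,\ell}-G(X_i)(t_\ell)\}^2 .
$$
Its target is $G_{0,n,u}(x)=V_n(x)G_0(x)$. With $X$ independent of the data, its predictive risk is
$$
\mathcal R(\widehat G_{n,u},G_{0,n,u})=\mathbb E\big\|\widehat G_{n,u}(X)-G_{0,n,u}(X)\big\|_{\mathbb L^2}^2 ,
$$
where the expectation is over both the data and $X$.

**Theorem 3.1.** *Under Assumptions 3.1–3.3,*
$$
\lim_{n\to\infty}\mathcal R(\widehat G_{n,u},G_{0,n,u})=0 .
$$
*In particular, by Remark 1, this limit holds for every fixed $u\ge1$ under the hypotheses of Theorem 3.1 of HHM.*

**Remark 3.**

(a) The network with which $\widehat G_{n,u}$ is compared must belong to the sieve. It must therefore carry the indicator of the current grid $S_n$ and obey the bound $M$. The comparison network in HHM carries the indicator of a coarser grid, and the bound is not checked for it. The network in Section S.5 meets both requirements, including when $B=C_0$.

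(b) Like the original, Theorem 3.1 gives no rate. The localized argument in HHM has a better dependence on the entropy of the sieve than ours. This would matter for rates, but it is not needed for consistency under (2).

---

# Supplementary Material

Apart from basic measure theory, the only outside result used below is the Stone–Weierstrass theorem. It states that, for a compact metric space $E$, a subalgebra of $C(E)$ that contains the constants and separates points is dense.

## S.1 Proof of Theorem 3.1

For $y\in\mathbb R^L$, let $\|y\|_L^2=\sum_\ell w_\ell y_\ell^2$. We apply this norm to a function $f$ through its values on $T_n$, so that
$$
\|f\|_L=\|f\circ\tau_n\|_{\mathbb L^2}\le\|f\|_{\sup}.
\tag{S.1}
$$
For nonrandom $G\in\mathcal G_{n,u}$, define
$$
Q_n(G)=\mathbb E\|G(X)-G_{0,n,u}(X)\|_{\mathbb L^2}^2,\qquad
R_n(G)=\mathbb E\|G(X)-G_{0,n,u}(X)\|_L^2 .
$$
Assumptions 3.1–3.3 are in force from here on.

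**Proposition S.1 (Quadrature).** *There are numbers $\eta_n\to0$ such that $Q_n(G)\le3R_n(G)+\eta_n$ for all $G\in\mathcal G_{n,u}$.*

**Proposition S.2 (Estimation).** $\ \mathbb E R_n(\widehat G_{n,u})-\inf_{G\in\mathcal G_{n,u}}R_n(G)\to0$.

**Proposition S.3 (Approximation).** $\ \inf_{G\in\mathcal G_{n,u}}R_n(G)\to0$.

*Proof of Theorem 3.1.* Since $X$ is independent of the data, Proposition S.1 gives
$$
\mathcal R(\widehat G_{n,u},G_{0,n,u})=\mathbb EQ_n(\widehat G_{n,u})\le3\,\mathbb ER_n(\widehat G_{n,u})+\eta_n .
$$
The right side tends to zero by Propositions S.2 and S.3. ∎

## S.2 Auxiliary lemmas

The first lemma approximates a function without exceeding its bound. The use of exponentials in its proof is a standard device; see Pinkus (1999) and, for operator networks, Ismailov (2026).

**Lemma S.4.** *Let $g$ be continuous on $E=[-u,u]^d\times[0,1]$ with $|g|\le M$, and let $0<\epsilon\le1$. Some finite sum of units $h$ satisfies $|h|\le M$ and $|h-g|\le2\epsilon M$ on $E$.*

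*Proof.* By the Stone–Weierstrass theorem, the products $e^{\xi^\top z}e^{\omega t}$ span a dense subspace of $C(E)$. By the TW property, the first factor is a uniform limit on $E$ of linear combinations of functions $\sigma(a\,\xi^\top z+\theta)$. Likewise, the second is a uniform limit of linear combinations of functions $\sigma(at+\zeta)$. Multiplying these approximations shows that finite sums of units are dense in $C(E)$. Choose such a sum $h$ within $\epsilon M$ of $(1-\epsilon)g$. ∎

The second lemma reduces the sieve to a finite set.

**Lemma S.5.** *Fix $\delta>0$. There are finite sets $\mathcal F_n\subset\mathcal G_{n,u}$ with $\log|\mathcal F_n|=o(n)$ such that each $G\in\mathcal G_{n,u}$ satisfies $\sup_x\|G(x)-F(x)\|_{\sup}\le\delta$ for some $F\in\mathcal F_n$.*

*Proof.* We drop the subscript $n$ from $b,p,q,r,J,A$ and put $d=\lfloor r\wedge J\rfloor$. Each $G$ is $V_n$ times a sum of $pq$ units, and each unit is described by $d$ points of $S_n$ and $d+4$ parameters in $[-b,b]$. Fix one such description for every $G$. By Remark 2(a), when $V_n(x)=1$ a unit is Lipschitz in each parameter with constant $\Lambda=A^2+C_\sigma ubA$.

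Cut $[-b,b]$ into $N=1+\lfloor 2bpq(d+4)\Lambda/\delta\rfloor$ equal intervals. Put two operators in the same group if corresponding units use the same grid points and corresponding parameters lie in the same interval. Members of one group differ by at most $pq(d+4)\Lambda\cdot2b/N\le\delta$ at every $(x,t)$. Form $\mathcal F_n$ by taking one operator from each nonempty group. Then
$$
|\mathcal F_n|\le(J^dN^{d+4})^{pq}\le(JN)^{5pqr}.
$$

Since $\sigma\not\equiv0$, the nondecreasing sequence $A_n$ is eventually bounded away from zero. Hence $H=bJpqA\to\infty$, and each of $b,J,p,q,A$ is $O(H)$. As $d\le J$, the number $JN$ is bounded by a fixed polynomial in these five quantities. Therefore $\log|\mathcal F_n|=O(pqr\log H)$, which is $o(n)$ by (2). ∎

## S.3 Proof of Proposition S.1

By Remark 2(a), each curve $G(x)$ with $G\in\mathcal G_{n,u}$ is Lipschitz in $t$ with constant $C_\sigma p_nq_nb_n^2A_n$. Also $|t-\tau_n(t)|\le\gamma_n$. Write $f=G(X)-G_{0,n,u}(X)$ as
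$$
f=f\circ\tau_n+\{G(X)-G(X)\circ\tau_n\}-V_n(X)\{G_0(X)-G_0(X)\circ\tau_n\}.
$$
By (S.1), it follows that $Q_n(G)\le3R_n(G)+\eta_n$, where
$$
\eta_n=3(C_\sigma p_nq_nb_n^2A_n\gamma_n)^2+3\,\mathbb E\|G_0(X)-G_0(X)\circ\tau_n\|_{\mathbb L^2}^2 .
$$
The first term tends to zero by (2). The second tends to zero by dominated convergence, because the curve $G_0(X)$ is uniformly continuous and the squared norm is at most $4\|G_0(X)\|_{\sup}^2$. ∎

## S.4 Proof of Proposition S.2

Write $\mathbf Y_i=(Y_{i,\ell})_\ell$ and $\mathbf Z_i=(Z_{i,\ell})_\ell$. Every $G\in\mathcal G_{n,u}$ satisfies $G=V_nG$, so $\mathcal L_n(G)=n^{-1}\sum_iW_i(G)$, where
$$
W_i(G)=\|V_n(X_i)\mathbf Y_i-G(X_i)\|_L^2=\|G_{0,n,u}(X_i)-G(X_i)+V_n(X_i)\mathbf Z_i\|_L^2 .
$$
For nonrandom $G$, the cross term has mean zero by Assumption 3.2(ii). Thus $\mathbb E\mathcal L_n(G)=R_n(G)+v_n$, where $v_n=n^{-1}\sum_i\mathbb E\|V_n(X_i)\mathbf Z_i\|_L^2$ does not depend on $G$. Define the shortfall of the empirical loss by
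$$
D_n(G)=R_n(G)+v_n-\mathcal L_n(G)=\frac1n\sum_{i=1}^n\{\mathbb EW_i(G)-W_i(G)\}.
$$
Take expectations in $\mathcal L_n(\widehat G_{n,u})\le\mathcal L_n(G)$, and then the infimum over $G$. This gives
$$
0\le\mathbb ER_n(\widehat G_{n,u})-\inf_{G\in\mathcal G_{n,u}}R_n(G)\le\mathbb ED_n(\widehat G_{n,u}).
\tag{S.2}
$$

Let $U_i=M+\|\mathbf Y_i\|_L$. Since $\|\mathbf Y_i\|_L^4\le\sum_\ell w_\ell Y_{i,\ell}^4$, Assumptions 3.1 and 3.2 provide a constant $K$ with $\mathbb EU_i^4\le K^4$ for all $i$ and $n$. By Remark 2(b), $0\le W_i(G)\le U_i^2$.

Fix $\delta>0$ and take $\mathcal F_n$ from Lemma S.5. If $G,F\in\mathcal G_{n,u}$ are uniformly within $\delta$, then the square roots of $W_i(G)$ and $W_i(F)$ differ by at most $\delta$. Hence $|W_i(G)-W_i(F)|\le2\delta U_i$. As $\mathbb EU_i\le K$, we obtain
$$
\mathbb ED_n(\widehat G_{n,u})\le\mathbb E\max_{F\in\mathcal F_n}D_n(F)+4K\delta .
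\tag{S.3}
$$

Now we use that the loss is nonnegative. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$,
$$
\mathbb Ee^{-\delta W_i(F)}\le1-\delta\,\mathbb EW_i(F)+\tfrac12\delta^2K^4\le\exp\{-\delta\,\mathbb EW_i(F)+\tfrac12\delta^2K^4\}.
$$
Independence across $i$ gives $\mathbb Ee^{n\delta D_n(F)}\le e^{n\delta^2K^4/2}$. By Jensen's inequality,
$$
\exp\Big\{n\delta\,\mathbb E\max_{F\in\mathcal F_n}D_n(F)\Big\}\le\sum_{F\in\mathcal F_n}\mathbb Ee^{n\delta D_n(F)}\le|\mathcal F_n|\,e^{n\delta^2K^4/2}.
$$
Taking logarithms and using (S.3), we find
$$
\mathbb ED_n(\widehat G_{n,u})\le\frac{\log|\mathcal F_n|}{n\delta}+\Big(\frac{K^4}2+4K\Big)\delta .
$$
Insert this in (S.2), let $n\to\infty$, and then let $\delta\downarrow0$. ∎

## S.5 Proof of Proposition S.3

For $m\ge1$ and $z=(z_0,\dots,z_m)\in\mathbb R^{m+1}$, let $P_mz\in C[0,1]$ be the polygon with vertices $(j/m,z_j)$. The map $P_m$ is linear, and $\|P_mz\|_{\sup}=\max_j|z_j|$. By Assumption 3.1, the function $(z,t)\mapsto G_0(P_mz)(t)$ is therefore continuous and bounded by $M$ on $[-u,u]^{m+1}\times[0,1]$. Lemma S.4 gives a finite sum of units $h_m$ such that, on this set,
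$$
|h_m(z,t)|\le M,\qquad|h_m(z,t)-G_0(P_mz)(t)|\le2M/m .
\tag{S.4}
$$

Let $m_n$ be the largest $m$ such that $m+1\le r_n$, $\rho_n<1/(2m)$, and $h_m$ has at most $p_n$ units with all parameters in $[-b_n,b_n]$. Each fixed $m$ meets these conditions for all large $n$. Thus $m_n$ is defined for large $n$, and $m_n\to\infty$.

For $j=0,\dots,m_n$, choose $s_j\in S_n$ within $\rho_n$ of $j/m_n$. These points are distinct because $\rho_n<1/(2m_n)$. Set
$$
z_n(x)=(x(s_0),\dots,x(s_{m_n})),\qquad G_n^*(x)(t)=V_n(x)\,h_{m_n}(z_n(x),t).
$$
To write $G_n^*$ in the form (1), give each unit its own index $k$ and set all unused parameters to zero. The parameter and sparsity constraints hold by the choice of $m_n$. The bound $\|G_n^*\|_{u,\infty}\le M$ holds by (S.4), since $V_n(x)=1$ implies $z_n(x)\in[-u,u]^{m_n+1}$. Hence $G_n^*\in\mathcal G_{n,u}$.

Fix $x\in C[0,1]$ and put $x_n=P_{m_n}z_n(x)$. Each value $x_n(s)$ is a convex combination of values of $x$ at points within $2/m_n$ of $s$. So $x_n\to x$ uniformly. By (S.4) and the continuity of $G_0$,
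$$
\|G_n^*(x)-G_{0,n,u}(x)\|_{\sup}\le\frac{2M}{m_n}+\|G_0(x_n)-G_0(x)\|_{\sup}\to0 ,
$$
where the left side is zero if $V_n(x)=0$. The left side is also at most $M+\|G_0(x)\|_{\sup}$, which is square integrable under the law of $X$. Dominated convergence and (S.1) give $R_n(G_n^*)\to0$. ∎
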